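\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\disp}{\operatorname{disp}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bex}{\mathcal{B}_{\rm ex}}
\newcommand{\Bper}{\mathcal{B}_{\rm per}}
\newcommand{\PP}{\mathbb{P}}

\title{Almost Optimal Dispersion in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf's $\delta$-cover bound shows that point sets of small dispersion exist.
For axis-parallel boxes, its direct derandomization takes time exponential in
the dimension $d$. We prove a constructive version of the bound for test sets
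that are $d$-fold products. Let $d\ge2$ and $1/\eps\ge4$ be integers. Given a
discretized $\eps/(2d)$-cover of size $m$ for a single factor, a deterministic
algorithm finds, in time polynomial in $md/\eps$, at most
$d\log(2md)\,\Phi(\eps)/\eps$ points with dispersion at most $\eps$. Here
$\Phi(\eps)=\exp(O(\sqrt{\log(1/\eps)}\,\log\log(1/\eps)))=\eps^{-o(1)}$ is the
only loss compared with the probabilistic argument. For axis-parallel boxes,
both in the cube and on the torus, we obtain in polynomial time point sets whose
size is within a factor $\log(2d)\,\Phi(\eps)$ of the minimum. In
quasi-polynomial time this factor can be made polylogarithmic in $d/\eps$.
\end{abstract}

\section{Introduction and Main Results}

Let $\cB$ be a class of measurable subsets of $[0,1]^d$, called test sets, and
let $\lambda_d$ be the Lebesgue measure. The \emph{dispersion} of a finite set
$P\subset[0,1]^d$ is
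\[
 \disp(P,\cB)=\sup\{\lambda_d(B)\mid B\in\cB,\ B\cap P=\emptyset\}.
\]
In this form the notion goes back to Rote and Tichy \cite{RT96}. The two main
examples are the class $\Bex$ of axis-parallel boxes and the class $\Bper$ of
periodic boxes, that is, products of arcs on the torus. The \emph{inverse of the
minimal dispersion}, $N_\cB(\eps,d)$, is the least cardinality of a set $P$ with
$\disp(P,\cB)\le\eps$.

A finite family $\Gamma_\delta\subseteq\cB$ is a \emph{$\delta$-cover} if each
test set lies between two of its members whose volumes differ by at most
$\delta$. Rudolf \cite[Theorem~1]{Ru18} proved that there is then an $n$-point
set $P$ with
\begin{equation}\label{eq:rudolf}
 \disp(P,\cB)\le\frac{\log|\Gamma_\delta|}{n}+\delta .
\end{equation}
He deduced that $N_{\Bex}(\eps,d)=O(d\eps^{-1}\log(1/\eps))$ and
$N_{\Bper}(\eps,d)=O(d\eps^{-1}\log(d/\eps))$, and he closed by pointing out the
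lack of an explicit construction. His bounds have since been improved, see
\cite{So18,Li21,LL22,BC22,AL24,We26}, again by probabilistic arguments.

Such an argument can be derandomized by conditional expectations, as Doerr,
Gnewuch and Srivastav \cite{DGS05} did for the star-discrepancy. The algorithm
then runs through the whole cover, which for boxes is exponentially large in
$d$. The efficient constructions in the literature can be far larger than
necessary. The bounds for Halton points and digital nets are at least
exponential in $d$ \cite{RT96,AHR17}. Sparse grids \cite{Kr18} grow like a power
of $d$ whose exponent is of order $\log(1/\eps)$. The hitting sets of Linial,
Luby, Saks and Zuckerman \cite{LLSZ97} yield a number of points that is
polynomial, but not nearly linear, in $d/\eps$. For the cube and fixed $\eps$,
Ullrich and Vyb\'iral \cite{UV22} construct $O_\eps(\log d)$ points. We know of
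no earlier deterministic polynomial-time construction with $(d/\eps)^{1+o(1)}$
points for all $d$ and $\eps$, on either the cube or the torus.

We make \eqref{eq:rudolf} constructive for product classes, with a running time
governed by the cover of one factor. Let $\cA$ be a class of measurable subsets
of $[0,1]$. For $1\le s\le d$ let $\cB(\cA,d,s)$ consist of the products
$A_1\times\dots\times A_d$ in which at most $s$ factors are taken from $\cA$ and
the others equal $[0,1]$. The case $s=d$ includes all products of members of
$\cA$.

The algorithm needs a finite input. A \emph{discrete $\delta$-cover} for $\cA$
is a finite nonempty set $\Omega\subset[0,1]$ together with a family
$\Gamma\ni\Omega$ of subsets of $\Omega$ such that
\[
 \forall A\in\cA\quad\exists S\in\Gamma\quad\text{with}\quad
 S\subseteq A\quad\text{and}\quad |S|/|\Omega|\ge\lambda_1(A)-\delta .
\]
Its \emph{size} is $m=\max\{|\Omega|,|\Gamma|\}$. By Hoeffding's inequality, an
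ordinary $\delta$-cover $\Gamma_\delta$ of $\cA$ induces a discrete
$2\delta$-cover on $O(\delta^{-2}\log(2|\Gamma_\delta|))$ suitable points. For
intervals an equidistant grid will do. If $\delta\le\eps/(2s)$, the proof of
\eqref{eq:rudolf}, applied to at most $(md)^s$ products, gives
\begin{equation}\label{eq:exist}
 N_{\cB(\cA,d,s)}(\eps,d)\le 2s\,\eps^{-1}\log(md)+1 .
\end{equation}

From now on $d\ge2$ and $1/\eps\ge4$ are integers, and
\[
 \Phi(\eps)=\exp\Big(C\sqrt{\log(1/\eps)}\,\log\log(1/\eps)\Big).
\]
The letter $C$ stands for absolute constants. Its value, also inside $\Phi$, may
change from one statement to the next. Running times count bit operations. Our
main result is the following.

\begin{theorem}\label{thm:main}
Suppose that a discrete $\delta$-cover for $\cA$ of size $m$ with
$\delta\le\eps/(2s)$ is given. Then a set $P\subset[0,1]^d$ with
$\disp(P,\cB(\cA,d,s))\le\eps$ can be computed deterministically
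\begin{enumerate}
\item[\rm(a)] in time $(md/\eps)^C$, with
\[
 |P|\le\frac{s\log(2md)}{\eps}\,\Phi(\eps);
\]
\item[\rm(b)] in time $(2md)^{C\log^7(1/\eps)}$, with
\[
 |P|\le C\,\frac{s\log(2md)}{\eps}\,\log(2d)\,\log^{19}(1/\eps).
\]
\end{enumerate}
\end{theorem}

For fixed $\eps$, part (a) has the same order as \eqref{eq:exist} in $s$, $d$
and $m$. In general it loses the factor $\Phi(\eps)$, which grows more slowly
than every positive power of $1/\eps$. In return, the exponent of the running
time no longer depends on $s$. For the torus we obtain the following.

\begin{corollary}\label{cor:per}
A set $P$ with $\disp(P,\Bper)\le\eps$ and
\[
 |P|\le\frac{d\log(2d)}{\eps}\,\Phi(\eps)
\]
can be computed deterministically in time $(d/\eps)^C$. Consequently, for
$n\ge4$ one can compute in time $(dn)^C$ an $n$-point set $P$ with
\[
 \disp(P,\Bper)\le\frac{4d\log(2d)}{n}\,\Phi(1/n).
\]
\end{corollary}

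Ullrich \cite{Ul18} proved that $N_{\Bper}(\eps,d)\ge d/\eps$. Our set is
therefore within a factor $\log(2d)\,\Phi(\eps)$ of the minimum, and the
exponents of $d$ and of $1/\eps$ are both optimal. For comparison, Arman and
Litvak \cite{AL24} prove the existence of sets with
$O(d\eps^{-1}(\log d+\log\log(1/\eps)))$ points.

On the cube, far fewer than $d/\eps$ points may suffice. Put $T=1/\eps$ and
$\alpha_k=k-1+2^{-k}$ for $k\ge0$. Let $k\ge1$ be determined by
$d^{\alpha_{k-1}}<T\le d^{\alpha_k}$, and set
\[
 W(\eps,d)=dT\,(T/d^k)^{1/(2^k-1)} .
\]
Wengiel \cite[Theorem~1.2]{We26} proved that, with an absolute constant $c>0$,
\begin{equation}\label{eq:wengiel}
 N_{\Bex}(\eps,d)\ge c\,W(\eps,d).
\end{equation}
The same paper shows by probabilistic methods that this is the true order when
$\eps=d^{-\alpha}$ with fixed $\alpha>0$. Inserting Theorem~\ref{thm:main} into
Wengiel's recursion over boundary strips gives a constructive counterpart.

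\begin{corollary}\label{cor:ex}
A set $P$ with $\disp(P,\Bex)\le\eps$ and
\[
 |P|\le W(\eps,d)\,\log(2d)\,\Phi(\eps)
\]
can be computed deterministically in time $(d/\eps)^C$. By \eqref{eq:wengiel},
the bound also holds with $N_{\Bex}(\eps,d)$ in place of $W(\eps,d)$.
\end{corollary}

For $\eps=d^{-\alpha}$ with fixed $\alpha>0$ this is smaller than Rudolf's bound
by a power of $d$. At $\eps=1/d$, for instance, we construct $d^{5/3+o(1)}$
points, while that bound is of order $d^2\log d$. In quasi-polynomial time the
factor $\log(2d)\,\Phi(\eps)$ in both corollaries becomes polylogarithmic, see
Remark~\ref{rem:quasi}.

Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl}
describes what is left open.

\section{Auxiliary Results, Proofs and Remarks}\label{sec:proofs}

We write $[n]=\{1,\dots,n\}$ and $\Lambda=\lceil\log(2md)\rceil$. Put
\[
 L=\max\{L_0,\lceil\log_2(2/\eps)\rceil\},
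\]
where $L_0$ is a large absolute integer. Inequalities that hold for all large
$L$ are used without comment. A \emph{rectangle} is a product
$R=S_1\times\dots\times S_d$ with $S_j\in\Gamma$. We set $a_j=|S_j|/|\Omega|$
and $b_j=1-a_j$, and call the coordinate $j$ \emph{proper} if $S_j\ne\Omega$.
The rectangle is \emph{admissible} if it has at most $s$ proper coordinates and
$\prod_j a_j\ge2^{-L}$. In that case
\begin{equation}\label{eq:sumb}
 \sum_j b_j\le\sum_j\log(1/a_j)\le L .
\end{equation}
A test set of volume at least $\eps$ contains a rectangle with at most $s$
proper coordinates and $\prod_j a_j\ge\eps-s\delta\ge\eps/2$. To see this,
replace its factors one at a time. It is thus enough to construct a subset of
$\Omega^d$ that meets every admissible rectangle.

The proof of part (a) uses several known tools. As in \cite{LLSZ97}, we hash the
coordinates into few buckets and use expanders. Cutting a problem into blocks
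and trying all cuts is an idea of Naor, Schulman and Srinivasan \cite{NSS95}.
Two points need additional care. The logarithm spent on hashing must not
multiply the logarithm spent on sampling from the cover. Also, a factor of small
measure $a$ may cost only about $1/a$ points, although it shares its bucket with
many other factors.

The first lemma is a variant of Raghavan's method of conditional expectations
\cite{Ra88}. It produces many samples at once, and they share the logarithm of
the number of events.

\begin{lemma}\label{lem:sample}
Let $\Sigma$ be a finite alphabet, let $N,G,M,1/\eta$ be positive integers, and
let $\cE$ be a nonempty family of events in $\Sigma^N$, equipped with the
uniform distribution. There are words $w_{g,y}\in\Sigma^N$, $g\in[G]$,
$y\in[M]$, such that the excesses
\[
 \exc_g(E)=\max\Big\{0,\ \frac{|\{y\mid w_{g,y}\in E\}|}{M}-(1+\eta)\PP(E)\Big\}
\]
satisfy
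\[
 \frac1G\sum_{g=1}^G\exc_g(E)\le\frac{2}{\eta M}\Big(1+\frac{\log|\cE|}{G}\Big)
 \qquad\text{for all }E\in\cE .
\]
They can be computed in time polynomial in $|\Sigma|,N,G,M,1/\eta,|\cE|$ and the
time needed to evaluate the probability of an event given a prefix of the word.
\end{lemma}

\begin{proof}
First let the words be independent and uniform. Let $f_{g,E}$ be the proportion
of $y$ with $w_{g,y}\in E$, and put
\[
 Z_{g,E}=\frac{(1+\eta)^{Mf_{g,E}}}{(1+\eta\PP(E))^M},
 \qquad
 Z=\sum_{E\in\cE}\prod_{g=1}^G(1+Z_{g,E}).
\]
For fixed $E$ the variables $Z_{g,E}$ are independent with mean one, so $Z$ has
mean $2^G|\cE|$. Fix the letters one after another, never increasing the
conditional expectation of $Z$. This expectation is obtained by replacing the
numerator of $Z_{g,E}$ with
$\prod_y(1+\eta\PP(w_{g,y}\in E\mid\text{fixed letters}))$. Hence it can be
evaluated exactly in the stated time.

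In the end $Z\le2^G|\cE|$, so
$\sum_g\max\{0,\log Z_{g,E}\}\le G+\log|\cE|$ for every $E$. From
$\log(1+\eta)\ge\eta/(1+\eta)$ we get
\[
 \log Z_{g,E}\ge\frac{\eta M}{1+\eta}\big(f_{g,E}-(1+\eta)\PP(E)\big),
\]
and the claim follows.
\end{proof}

The second lemma combines the generator of Impagliazzo, Nisan and Wigderson
\cite{INW94} with a sampler built from an expander and pairwise independence,
compare \cite{GW97}. We include the proof because we need the number of seeds to
be linear in $M$.

\begin{lemma}\label{lem:expander}
Let $M$ be a power of $4$, let $k$ be a power of $2$, and let $\ell\ge1$ be an
integer. Put $D=8^{24\ell}$ and $\theta=2^{-4\ell}$. There are a set $\Xi$ of
cardinality $MD^{2+\log_2k}$ and maps $y^{(u)}\colon\Xi\to[M]^k$, $u\in[D]$,
computable in time polynomial in $|\Xi|$, with the following properties. If
$\xi\in\Xi$ is uniform, then $y^{(1)}_1(\xi)$ is uniform in $[M]$. Moreover, for
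every $Y=Y_1\times\dots\times Y_k\subseteq[M]^k$ of density $\alpha\ge2k\theta$
and every $t\in[D]$,
\[
 \PP\big(y^{(u)}(\xi)\notin Y\text{ for all }u\le t\big)
 \le\frac2\alpha\Big(\frac1t+\theta^2\Big).
\]
\end{lemma}

\begin{proof}
For every $n$ there is an explicit $8$-regular undirected multigraph on $n^2$
vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value.
This is due to Margulis, Gabber and Galil, see \cite[Section~8]{HLW06}. As
$(5\sqrt2/8)^6<1/2$, its $24\ell$-th power is $D$-regular and has normalized
nontrivial eigenvalues of absolute value at most $\theta$. Write $z[e]$ for the
$e$-th neighbor of a vertex $z$ in this power.

Let $V_0=[M]$ and $V_{p+1}=V_p\times[D]$. All these cardinalities are squares.
Let $F_0$ be the identity, and define $F_{p+1}\colon V_{p+1}\to[M]^{2^{p+1}}$ by
\[
 F_{p+1}(z,e)=\big(F_p(z),F_p(z[e])\big).
\]
Let $\Delta_p$ be the largest difference between the density of a product set
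and that of its preimage under $F_p$. The expander mixing lemma gives
$\Delta_{p+1}\le2\Delta_p+\theta$, so $\Delta_p\le(2^p-1)\theta$. Take
$p=\log_2k$. Then $A=F_p^{-1}(Y)$ has density
$\beta\ge\alpha-k\theta\ge\alpha/2$.

Identify $[D]$ with the field of $D$ elements. Put $\Xi=V_p\times[D]^2$ and
$y^{(u)}(z,e,e')=F_p(z[eu+e'])$. By regularity of the graphs, each coordinate of
$y^{(u)}$ is uniform. For $u\ne u'$, the vertices $z[eu+e']$ and $z[eu'+e']$
are, given $z$, independent uniform neighbors of $z$. Both lie in $A$ with
probability at most $\beta^2+\theta^2\beta$. The number of $u\le t$ with
$y^{(u)}\in Y$ therefore has mean $t\beta$ and variance at most
$t\beta+t^2\theta^2\beta$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $\ell=\lceil\sqrt L\,\rceil$ and $\eta=2^{-2\ell}$. Let $k$ be the least
power of $2$ with $k\ge5L^4$, let $M$ be the least power of $4$ with
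$M\ge24Ls/\eta^2$, and let $G=10k\Lambda$.

\medskip\noindent\emph{Step 1: Hash functions and rows.}
Apply Lemma~\ref{lem:sample} to the events $\{h\in[k]^d\mid h(i)=h(j)\}$, $i<j$,
with $(1,G,1)$ in place of $(G,M,\eta)$. This gives maps
$h_1,\dots,h_G\colon[d]\to[k]$ such that
\begin{equation}\label{eq:hash}
 \frac{|\{g\mid h_g(i)=h_g(j)\}|}{G}\le\frac2k+\frac{2(1+2\log d)}{G}\le\frac3k
 \qquad(i\ne j).
\end{equation}

A \emph{row} is a sequence of $4^L$ points of $\Omega^d$. For $i\ne j$, sets
$S,S'\in\Gamma$ and a power of two $t\le4^L$, consider two events concerning a
uniform random row.
\begin{itemize}
\item $E(i,S,t)$: none of the first $t$ points has its $i$-th coordinate in $S$.
\item $E(i,S,t;j,S')$: one of the first $t$ points has its $i$-th coordinate in
$S$, and the earliest such point has its $j$-th coordinate outside $S'$.
\end{itemize}
With $\pi=1-(1-|S|/|\Omega|)^t$, their probabilities are $1-\pi$ and
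$\pi(1-|S'|/|\Omega|)$. Their conditional probabilities given a prefix are
computable in polynomial time. There are at most $2(2L+1)(md)^2\le e^G$ events.
So Lemma~\ref{lem:sample} provides rows $w_{g,y}$, $g\in[G]$, $y\in[M]$, such
that each event $E$ satisfies
\begin{equation}\label{eq:exc}
 \frac1G\sum_g\exc_g(E)\le\frac4{\eta M}.
\end{equation}

\medskip\noindent\emph{Step 2: The point set.}
Take $D$, $\Xi$ and $y^{(u)}$ from Lemma~\ref{lem:expander}. A \emph{plan} is a
partition of $[k]$ into at most $2\ell+1$ intervals, called \emph{runs}, in
which each run $\rho$ carries a label, \emph{thin} or \emph{ordinary}, and a
power of two $t_\rho\le4^L$. We require that $t_\rho\le D$ for ordinary runs and
that
\[
 \prod_\rho t_\rho\le(2L)^{2\ell+1}2^L .
\]
For each $g\in[G]$, each $\xi\in\Xi$, each plan and each choice of indices
$u_\rho\in[t_\rho]$ we put one point $x$ into $P$. To define $x_j$, let
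$c=h_g(j)$ and let $\rho$ be the run containing $c$.
\begin{itemize}
\item If $\rho$ is ordinary, $x_j$ is the $j$-th coordinate of the first point
of $w_{g,y}$, where $y=y^{(u_\rho)}_c(\xi)$.
\item If $\rho$ is thin, $x_j$ is the $j$-th coordinate of the $u_\rho$-th point
of $w_{g,y}$, where $y=y^{(1)}_1(\xi)$.
\end{itemize}
There are at most $e^{C\ell\log L}$ plans. Further, $G\le CL^4\Lambda$ and
$|\Xi|\le s\,e^{C\ell\log L}$. Hence $|P|\le s\Lambda2^Le^{C\ell\log L}$, as
required. The running time is polynomial in $m$, $d$ and $2^L$.

It remains to show that $P$ meets a given admissible rectangle $R$.

\medskip\noindent\emph{Step 3: Choice of $g$.}
Call a coordinate $j$ \emph{heavy} if $a_j<1/2$ and \emph{thin} if
$a_j<2^{-\ell}$. At most $L$ coordinates are heavy. For thin $j$ let $t_j$ be
the least power of two with $t_j\ge L/a_j$, so that $t_j\le4^L$. For all other
$j$ let $t_j=1$. We use the events $E(j,S_j,t_j)$ for proper $j$, and the events
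$E(i,S_i,t_i;j,S_j)$ for heavy $i$ and proper $j\ne i$.

These are at most $2Ls$ events, and they do not depend on $g$. By
\eqref{eq:exc}, the sum of their excesses is at most $\eta/3$ on average over
$g$. By \eqref{eq:sumb} and \eqref{eq:hash}, the sum of $b_ib_j$ over the pairs
$i<j$ with $h_g(i)=h_g(j)$ is on average at most $3L^2/(2k)\le L^{-2}/3$.
Markov's inequality yields a $g$ for which the first sum is at most $\eta$ and
the second is at most $L^{-2}$. Fix this $g$.

\medskip\noindent\emph{Step 4: The buckets.}
For $c\in[k]$ consider the bucket $J_c=h_g^{-1}(c)$, and put
\[
 v_c=\prod_{j\in J_c}a_j,\qquad
 p_c=\sum_{\substack{i,j\in J_c\\ i<j}}b_ib_j .
\]
Then $\sum_cp_c\le L^{-2}$. In particular, no bucket contains two heavy
coordinates. Call a bucket \emph{thin} if it contains a thin coordinate, and
\emph{ordinary} otherwise. Say that a point $x$ \emph{satisfies} $J_c$ if
$x_j\in S_j$ for all $j\in J_c$. Let $Y_c$ be the set of $y\in[M]$ for which the
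first point of $w_{g,y}$ satisfies $J_c$. We claim that for ordinary buckets
\begin{equation}\label{eq:bucket}
 |Y_c|/M\ge v_c\,(1-3p_c-5\cdot2^{-\ell})
 \qquad\text{and}\qquad v_c\ge2^{-\ell-1}.
\end{equation}

Suppose first that $J_c$ has no heavy coordinate, and let
$U=\sum_{j\in J_c}b_j$. Then $U^2\le U/2+2p_c$, which gives $U\le3/5$ and
$v_c\ge1-U\ge2/5$. Bonferroni's inequality gives $v_c\le1-U+p_c$. A union bound
over the events $E(j,S_j,1)$ now shows that
\[
 |Y_c|/M\ge1-(1+\eta)U-\eta\ge v_c-p_c-2\eta ,
\]
and \eqref{eq:bucket} follows.

Now let $i\in J_c$ be heavy. Put
$\sigma=\sum_{j\in J_c\setminus\{i\}}b_j\le2p_c$ and $\pi=1-(1-a_i)^{t_i}$. If
none of the first $t_i$ points of a row satisfies $J_c$, then the row lies in
$E(i,S_i,t_i)$ or in $E(i,S_i,t_i;j,S_j)$ for some proper
$j\in J_c\setminus\{i\}$. The probabilities of these events add up to
$1-\pi(1-\sigma)$. So the proportion of $y$ for which one of the first $t_i$
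points of $w_{g,y}$ satisfies $J_c$ is at least
\begin{equation}\label{eq:heavy}
 \pi(1-\sigma)-2\eta .
\end{equation}
If $i$ is not thin, then $t_i=1$ and $\pi=a_i\ge2^{-\ell}$. Together with
$a_i(1-\sigma)\le v_c\le a_i$ this proves \eqref{eq:bucket}. If $i$ is thin,
then $\pi\ge1-e^{-L}$, and \eqref{eq:heavy} is at least $1-1/L$.

\medskip\noindent\emph{Step 5: Choice of the plan and of $\xi$.}
Go through the buckets in order. A thin bucket, with thin coordinate $i$, forms
a thin run $\rho$ by itself, and we put $v_\rho=a_i$. Ordinary buckets are
collected into an ordinary run $\rho$ until $v_\rho=\prod_{c\in\rho}v_c$ drops
below $2^{-\ell}$, or until a thin bucket or the end is reached.

Since $\prod_\rho v_\rho\ge2^{-L}$, at most $\ell$ runs have
$v_\rho<2^{-\ell}$. These include the thin runs. Every other run is the last one
or is followed by a thin run. So there are at most $2\ell+1$ runs. By
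\eqref{eq:bucket}, ordinary runs have $v_\rho\ge2^{-2\ell-1}$. Let $t_\rho$ be
the least power of two with $t_\rho\ge L/v_\rho$. These data form a plan.

Let $\xi$ be uniform in $\Xi$. For an ordinary run $\rho$, let $Y$ be the
product with factors $Y_c$ for $c\in\rho$ and $[M]$ for $c\notin\rho$. As
$3L^{-2}+5k2^{-\ell}\le1/2$, estimate \eqref{eq:bucket} shows that $Y$ has
density at least $v_\rho/2\ge2k\theta$. By Lemma~\ref{lem:expander}, some
$u_\rho\le t_\rho$ has $y^{(u_\rho)}(\xi)\in Y$, except with probability at most
\[
 \frac4{v_\rho}\Big(\frac1{t_\rho}+\theta^2\Big)\le\frac5L .
\]
For a thin run $\rho=\{c\}$, Step~4 shows that, except with probability at most
$1/L$, there is a $u_\rho\le t_\rho$ such that the $u_\rho$-th point of
$w_{g,y}$ with $y=y^{(1)}_1(\xi)$ satisfies $J_c$.

Since $5(2\ell+1)<L$, one $\xi$ works for all runs. The point of $P$ belonging
to $g$, $\xi$, this plan and these indices $u_\rho$ satisfies every bucket, and
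so it lies in $R$.
\end{proof}

\begin{remark}
The factor $\Phi$ comes from balancing two costs. Each of the roughly $L/\ell$
runs costs a power of $L$, and these costs multiply. The seed costs
$e^{C\ell\log L}$, but it is paid only once because all runs share it.
\end{remark}

For part (b) we use no runs. Instead we compute a collection of small grids such
that every admissible rectangle is dense enough in one of them. Inside a small
grid only few coordinates can matter, so all cases can be listed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $q=L^3$. A \emph{grid} consists of $d$ lists, each with $q$ entries from
$\Omega$. It defines a map $[q]^d\to\Omega^d$ in the obvious way. In this proof
a \emph{row} is a sequence of $4^L$ grids, and $t$ ranges over the powers of two
up to $4^L$.

\medskip\noindent\emph{Step 1: Point sets in $[q]^d$.}
Put $\delta_t=t2^{-L}/(40L^2)\ge2^{-2L}$ and suppose that $\delta_t\le1$. A
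product set in $[q]^d$ of density at least $\delta_t$ has at most $2qL$ factors
different from $[q]$. So there are at most $K=(d2^q)^{2qL}$ such sets. A
sequence of $\lceil2/\delta_t\rceil$ uniform points misses a given one with
probability at most $e^{-2}$.

Apply Lemma~\ref{lem:sample} to these events, with $G=\eta=1$ and with
$\lceil4(1+\log K)\rceil$ words. Each event then contains a proportion of at
most $2e^{-2}+1/2<1$ of the words. Their points thus form a set
$Q_t\subseteq[q]^d$ that meets every product set of density at least $\delta_t$,
and
\begin{equation}\label{eq:Qt}
 t\,|Q_t|\le CL^9\log(2d)\,2^L .
\end{equation}

\medskip\noindent\emph{Step 2: The rows and the point set.}
A \emph{selection rule} consists of a set $H\subseteq[d]$ with $|H|\le L^4$,
sets $S_j\in\Gamma$ for $j\in H$, a number $\nu\in[L+1]$ and a value of $t$. For
a grid, let $X$ be the product, over $j\in H$, of the proportion of entries of
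the $j$-th list that lie in $S_j$. Among the first $t$ grids of a row, the rule
selects the earliest one with $X\ge2^{-\nu}$, if there is any.

With each rule we associate the event that no grid is selected. For $j\notin H$,
$S\in\Gamma$ and $e,e'\in[q]$ we also associate the event that a grid is
selected and the entries number $e$ and $e'$ of its $j$-th list lie outside $S$.
The selection does not depend on the $j$-th lists. With $b=1-|S|/|\Omega|$, the
last event therefore has probability at most $b$ if $e=e'$, and at most $b^2$
otherwise.

Altogether there are at most $(2md)^{L^5}$ events. Their conditional
probabilities can be computed by summing over the at most $(q+1)^{L^4}$ possible
vectors of proportions. Lemma~\ref{lem:sample} with $G=1$, $\eta=L^{-2}$ and
$M=4sL^9\Lambda$ gives $M$ rows for which every event has excess at most
$1/(sL^2)$.

For every row and every $t$ with $\delta_t\le1$, put into $P$ the images of
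$Q_t$ under the first $t$ grids of the row. By \eqref{eq:Qt} we have
$|P|\le Cs\Lambda L^{19}\log(2d)\,2^L$. The running time is at most
$(2md)^{CL^7}$.

\medskip\noindent\emph{Step 3: Verification.}
Let $R$ be admissible and let $H=\{j\mid b_j>L^{-3}\}$. By \eqref{eq:sumb},
$|H|\le L^4$. For a uniform random grid, $X$ has mean
$a_H=\prod_{j\in H}a_j\ge2^{-L}$. Since
\[
 X\le2^{-L-1}+\sum_{\nu=1}^{L+1}2^{1-\nu}\,\mathbf 1_{\{X\ge2^{-\nu}\}},
\]
there is a $\nu$ for which $p=\PP(X\ge2^{-\nu})$ satisfies
$2^{-\nu}p\ge a_H/(5L)$. Let $t$ be the least power of two with $t\ge L/p$. Then
$t<2L/p\le4^L$, and
\begin{equation}\label{eq:level}
 2^{-\nu}\ge\frac{t\,a_H}{10L^2}.
\end{equation}
Use the selection rule given by these data. The proportion of rows without a
selected grid is at most $2e^{-L}+L^{-2}\le2L^{-2}$.

In the following sums and products, $j$ runs over the proper coordinates outside
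$H$. Let $\beta=\sum_jb_j\le L$. For a row, let $z_j$ be the proportion of
entries outside $S_j$ in the $j$-th list of the selected grid, with $z_j=0$ if
no grid is selected. By Step~2, the averages over the rows satisfy
\begin{align*}
 \operatorname{avg}\sum_jz_j&\le(1+L^{-2})\beta+L^{-2}\le\beta+\tfrac12,\\
 \operatorname{avg}\sum_jz_j^2&\le2\Big(\frac\beta q+\sum_jb_j^2\Big)+L^{-2}
 \le5L^{-2}.
\end{align*}
By Markov's inequality, $\sum_jz_j\le\beta+1$ holds for a proportion of at least
$1/(2L+2)$ of the rows. The inequality $\sum_jz_j^2\le1/4$ fails for a
proportion of at most $20L^{-2}$. So some row has a selected grid and satisfies
both inequalities. In this row all $z_j\le1/2$, and hence
\[
 \prod_j(1-z_j)\ge\exp\Big(-\sum_jz_j-\sum_jz_j^2\Big)
 \ge\frac14e^{-\beta}\ge\frac14\prod_ja_j .
\]
Together with \eqref{eq:level}, this shows that the preimage of $R$ under the
selected grid is a product set of density at least $\delta_t$. In particular
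$\delta_t\le1$, and $Q_t$ meets the preimage. Thus $P$ meets $R$.
\end{proof}

\begin{remark}
No property of $[0,1]$ has been used. The factors may just as well be subsets of
a cube of any dimension, provided that a discrete cover for them is given.
\end{remark}

We turn to boxes. Let $\cA_0$ consist of all subintervals of $[0,1]$ and their
complements. For $Q=2s/\eps$ let $\Omega=\{(i-\frac12)/Q\mid i\in[Q]\}$, and let
$\Gamma$ consist of all sets of cyclically consecutive points of $\Omega$,
including $\emptyset$ and $\Omega$. Each $A\in\cA_0$ meets $\Omega$ in a member
of $\Gamma$ with at least $Q\lambda_1(A)-1$ points. So this is a discrete
$\eps/(2s)$-cover of size $m\le Q^2$, and
$\log(2md)\le C\log(2d)\log(1/\eps)$. Theorem~\ref{thm:main}(a) gives, in time
$(d/\eps)^C$, a set $P$ with
\begin{equation}\label{eq:boxes}
 \disp(P,\cB(\cA_0,d,s))\le\eps
 \qquad\text{and}\qquad
 |P|\le s\,\eps^{-1}\log(2d)\,\Phi(\eps).
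\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
The first claim is \eqref{eq:boxes} with $s=d$. For the second, let
$T=\lfloor n/(d\log(2d)\Phi(1/n))\rfloor$. If $T<4$, the asserted bound exceeds
one. Otherwise apply the first claim with $\eps=1/T$. Since
$\Phi(1/T)\le\Phi(1/n)$, the resulting set has at most $n$ points, and we add
arbitrary points until there are $n$.
\end{proof}

The last proof uses the clamping map of Litvak \cite{Li21}. The recursion and
the choice of the strip widths are taken from Wengiel \cite{We26}, with
\eqref{eq:boxes} in place of random points.

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Let $T$ and $k$ be as in the definition of $W$, and put
$\gamma=(T/d^k)^{1/(2^k-1)}$, so that $W(\eps,d)=d\gamma T$. The choice of $k$
gives $d^{-2^{1-k}}\le\gamma\le1$. If $2^k\ge\log d$, then $\gamma\ge e^{-2}$,
and \eqref{eq:boxes} with $s=d$ suffices. So assume $2^k<\log d$. As $k\ge3$
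implies $T\ge d$, we then have $2^k\le\max\{4,\log T\}$.

For $j\in[k]$ put
\[
 r_j=d\gamma^{2^{j-1}}\ge1,\qquad T_j=r_jr_{j+1}\cdots r_k,\qquad
 x_j=1/\lceil2r_j\rceil ,
\]
and let $T_{k+1}=1$. Then $T_1=T$, and $r_{j+1}T_{j+1}=r_jT_j/d$ for $j<k$. By
downward induction we construct sets $P_j$ that meet every box of volume greater
than $1/T_j$. We start with $P_{k+1}=\emptyset$.

Let $\kappa_j$ act on each coordinate by $z\mapsto\min\{1-x_j,\max\{x_j,z\}\}$.
Let $Q_j$ be the set from \eqref{eq:boxes} with
$s=\min\{d,\lceil x_j^{-1}\log T\rceil\}$ and with
$1/\max\{4,\lceil T_j\rceil\}\ge\eps$ in place of $\eps$. After enlarging the
constant in $\Phi$, we have $|Q_j|\le r_jT_j\log(2d)\,\Phi(\eps)$. Let $P_j$
consist of $\kappa_j(Q_j)$ and of $2d$ copies of $P_{j+1}$. The copies are
obtained by mapping one coordinate affinely onto $[0,x_j]$ or onto $[1-x_j,1]$.

Let $B$ be a box of volume greater than $1/T_j$. If one of its sides misses
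$[x_j,1-x_j]$, then $B$ lies in one of these $2d$ strips. Its relative volume
there exceeds $1/(x_jT_j)\ge1/T_{j+1}$, so it meets the corresponding copy of
$P_{j+1}$. For $j=k$ this case cannot occur.

Otherwise clamping maps every side of $B$ into itself. It even maps all of
$[0,1]$ into each side of length greater than $1-x_j$. Replace these long sides
by $[0,1]$. At most $x_j^{-1}\log T$ other sides remain, so the enlarged box
contains a point of $Q_j$. The image of this point under $\kappa_j$ lies in $B$.
This completes the induction.

Finally,
\[
 |P_1|\le\sum_{j=1}^k(2d)^{j-1}|Q_j|
 \le2^k\,r_1T\,\log(2d)\,\Phi(\eps).
\]
Here $r_1T=W(\eps,d)$, and the factor $2^k$ can be absorbed into $\Phi$. The
running time is polynomial in $d/\eps$.
\end{proof}

\begin{remark}\label{rem:quasi}
In both proofs one may use part (b) of Theorem~\ref{thm:main} instead of
part~(a). The factor $\log(2d)\,\Phi(\eps)$ in the bounds on $|P|$ is then
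replaced by $C\log^2(2d)\log^{22}(1/\eps)$, and the running time becomes
$(d/\eps)^{C\log^7(1/\eps)}$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For product classes, the $\delta$-cover bound can be attained up to the factor
$\Phi(\eps)=\eps^{-o(1)}$ by a deterministic algorithm whose running time is
polynomial in $d$, $1/\eps$ and the size of a discrete cover of one factor. For
boxes in the cube and on the torus this gives sets whose size is optimal up to
the factor $\log(2d)\,\Phi(\eps)$. If ``explicit'' is read as ``computable in
deterministic polynomial time'', it answers the question at the end of
\cite{Ru18} up to the factor $\Phi(\eps)$.

The gain is in constructivity. We do not improve the best known bounds on
$N_{\Bex}$ and $N_{\Bper}$ themselves, and our constants are far too large for
practical use. We do not know whether $\Phi(\eps)$ can be replaced by a
constant, or even by a power of $\log(1/\eps)$, while the running time stays
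polynomial.

\end{document}
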